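# Model Error and Task Distance Multiply: Minimax Zero-Shot Transfer with Approximate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an agent can solve a new task zero-shot when it has both a library of successor features (SFs) and an approximate model. Let $H=1/(1-\gamma)$, let $\delta$ be the distance from the new task to the library, let $\epsilon$ be the error of the SFs, and let $\eta$ be the model's relative error in evaluating policies. For $\gamma\ge 1/2$ and $2^{-H}\le\eta\le1$, we prove that the minimax regret is, up to universal constants,

$$H\min\{\eta,\ \epsilon+\delta\,\eta\log(2/\eta)\}.$$

Model error and task distance therefore multiply, there is no further factor of the horizon, and the logarithm is necessary. Multi-step generalized policy improvement ($h$-GPI), by contrast, has worst-case regret $\Omega(H\min\{\delta,\eta\})$ for every $h$. Our upper bound makes no assumption on one-step prediction errors. It comes from a randomized rule that decides when to abandon a model-based plan and return to a library policy. With exact SFs, this rule also restores the GPI guarantee with no penalty for model error. Finally, we determine how many library policies a model can replace, both for the worst task and for the average task.

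## 1 Introduction

A reinforcement learning (RL) agent can prepare for unknown tasks in two ways. It can solve some tasks in advance and reuse the solutions through successor features and generalized policy improvement (Barreto et al., 2017). It can also learn a model and plan once the task is revealed. The first approach is limited by the distance $\delta$ between the new task and the solved ones, and the second by the model's error $\eta$. Their worst-case regrets are of order $H\delta$ and $H\eta$.

Alegre et al. (2023) proposed using both resources. Their method, $h$-GPI, plans in the model for $h$ steps and then bootstraps from the library. Their optimality bound adds a model-error term to a task-distance term, however, and it is monotone in $h$. This leaves open the question behind the method: *how much better can a library and a model do together than either can do alone?*

We answer this question up to constant factors.

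1. **A product bound on every instance (Theorem 1).** We introduce *guarded GPI*. With exact SFs it is never worse than the best library policy, and its regret is $O(H\delta\eta\log(2/\eta))$.
2. **Minimax optimality (Theorem 2).** For every library and target task, the better of this bound and the bound for planning alone is optimal. We also obtain the optimal dependence on errors in the SFs.
3. **The worth of a model in policies (Theorem 3).** We find the minimax regret when the agent chooses its $n$ source tasks. For average regret $\lambda H$, a model reduces the order of the required library size only if $\eta\ll\sqrt\lambda$.

Bounds of product form follow from earlier work on model correction when every one-step prediction is accurate in total variation or KL divergence (Rakhsha et al., 2022, 2024). We assume only that the model predicts *returns* well. The difficulty is that the planner charges each action for its disadvantage on a solved task. These charges are not linear in the reward features, so our assumption says nothing directly about the model's ability to predict their sum. Executing the resulting plan unchanged can lose nearly a factor of $H$. Our main technical idea is a random marking of time steps. It expresses the charges through logarithmically many quantities, each of which the model must predict well.

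## 2 Background

### 2.1 Reinforcement learning

We consider finite Markov decision processes (MDPs) with transition function $p$, discount $\gamma$, and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. Policies may use the history and private coin flips. A task is a vector $\mathbf w\in\mathbb R^d$ with reward $r_{\mathbf w}(s,a)=\boldsymbol\phi(s,a)\cdot\mathbf w$, where $\|\boldsymbol\phi(s,a)\|\le1$ and $d\ge 2$. Source and target tasks are unit vectors. The *regret* of $\pi$ from a start state $s_0$ is $v^*_{\mathbf w}(s_0)-v^\pi_{\mathbf w}(s_0)$.

Vector norms are Euclidean and logarithms are base 2. The symbols $\lesssim$ and $\asymp$ hide universal constants, and a subscript $d$ allows dependence on $d$.

### 2.2 Successor features and GPI

The SFs of $\pi$ are $\boldsymbol\psi^\pi(s)=\mathbb E_\pi[\sum_t\gamma^t\boldsymbol\phi(S_t,A_t)\mid S_0=s]$, so that $v^\pi_{\mathbf w}=\boldsymbol\psi^\pi\cdot\mathbf w$. We write $\boldsymbol\psi^\pi(s,a)$ when the first action is fixed. A *library* stores $\boldsymbol\psi^{\pi_i}(s,a)$ for deterministic stationary policies $\pi_1,\dots,\pi_n$ that are optimal for source tasks $\mathbf w_1,\dots,\mathbf w_n$. For a target $\mathbf w$, let

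$$\delta_i=\|\mathbf w-\mathbf w_i\|,\qquad\delta=\min_i\delta_i .$$

GPI acts greedily on $\max_i\boldsymbol\psi^{\pi_i}(s,a)\cdot\mathbf w$. It is at least as good as every library policy and has regret at most $2H\delta$ (Barreto et al., 2017).

### 2.3 Model-based RL

A model $\hat m=(\hat p,\hat{\boldsymbol\phi})$ has the same states and actions as the environment, with $\|\hat{\boldsymbol\phi}\|\le1$. We write $\boldsymbol\psi^\pi_{\hat m}$ for SFs computed inside it.

**Definition 1.** *A model is $\eta$-accurate, for $\eta\in(0,1]$, if $\|\boldsymbol\psi^\pi(s)-\boldsymbol\psi^\pi_{\hat m}(s)\|\le H\eta$ for every policy $\pi$ and state $s$.*

Planning in such a model has regret at most $2H\eta$. The case $\eta=1$ amounts to having no model, since $\hat{\boldsymbol\phi}=0$ is always $1$-accurate.

The usual one-step conditions imply Definition 1. Suppose $\|\boldsymbol\phi-\hat{\boldsymbol\phi}\|\le\epsilon_\phi$, and each next-state distribution has $\ell_1$ error at most $\epsilon_p$ or KL error at most $\epsilon_{\rm KL}$. The laws of $(S_t,A_t)$ then differ in $\ell_1$ by at most $t\epsilon_p$ (by coupling) or $\sqrt{2t\epsilon_{\rm KL}}$ (by the chain rule and Pinsker's inequality). Summing over $t$, we may take

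$$\eta\le\epsilon_\phi+H\epsilon_p\qquad\text{or}\qquad\eta\le\epsilon_\phi+\sqrt{2H\epsilon_{\rm KL}}.\tag{1}$$

The $h$-GPI policy applies the model's Bellman optimality operator $h$ times to $\max_i\boldsymbol\psi^{\pi_i}\cdot\mathbf w$ and acts greedily on the result. With value error $\epsilon$ and reward error $\epsilon_r$, Theorem 2 of Alegre et al. (2023) bounds its action-value gap by

$$2H\Big(\delta+\gamma^h\epsilon+(1-\gamma^h)H(\epsilon_r+\gamma\epsilon_pv^*_{\max})\Big).$$

## 3 Guarded generalized policy improvement

We begin with exact SFs and unlimited planning depth. Section 3.2 relaxes both conditions.

The library tells the agent exactly what each action costs on source task $i$:

$$c_i(s,a)=\max_{a'}\boldsymbol\psi^{\pi_i}(s,a')\cdot\mathbf w_i-\boldsymbol\psi^{\pi_i}(s,a)\cdot\mathbf w_i\ \ge0 .$$

Solving $\mathbf w$ is equivalent to collecting the reward $r_{\mathbf w-\mathbf w_i}$ while paying these costs. Our method plans for that problem in the model and limits how long it keeps paying in the environment. Put $\mathcal E_i=H\eta\delta_i$, which bounds the model's error on returns for $\mathbf w-\mathbf w_i$. We assume $\delta>0$, since otherwise the library already solves the task.

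> **Definition 2 (guarded GPI).** Given a start state $s_0$, do the following for each source $i$.
>
> 1. **Plan.** Find a deterministic stationary policy $\hat\pi_i$ that is optimal under $\hat p$ for the reward $\hat{\boldsymbol\phi}\cdot(\mathbf w-\mathbf w_i)-c_i$.
> 2. **Predict.** Compute its gain and its cost inside the model:
> $$g_i(s)=\big(\boldsymbol\psi^{\hat\pi_i}_{\hat m}(s)-\boldsymbol\psi^{\pi_i}_{\hat m}(s)\big)\cdot(\mathbf w-\mathbf w_i),\qquad k_i(s)=\mathbb E_{\hat m,\hat\pi_i}\Big[\sum_t\gamma^tc_i(S_t,A_t)\,\Big|\,S_0=s\Big].$$
> 3. **Certify.** Set $J_i=\lceil\log(2+k_i(s_0)/\mathcal E_i)\rceil$ and $b_i=\max\{0,\ g_i(s_0)-k_i(s_0)-19J_i\mathcal E_i\}$.
>
> Select an $i$ that maximizes $v^{\pi_i}_{\mathbf w}(s_0)+b_i$. If $b_i=0$, follow $\pi_i$. Otherwise follow $\hat\pi_i$ under a **guard**. Before acting in a state $s$, mark the current step with probability
> $$\frac{c_i(s,\hat\pi_i(s))}{\max\{k_i(s),\,2^{1-J_i}g_i(s)\}}\qquad(0/0=0).$$
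> At the $2J_i$-th mark, switch to $\pi_i$ permanently.

Informally, a mark occurs each time the agent spends about as much as the model said the rest of the plan would cost. Many marks are unlikely inside the model, so the guard costs little there. In the environment, the guard limits what a false prediction can cost.

Let $\Gamma_i$ be the regret of $\pi_i$ from $s_0$ on the extrapolated task $2\mathbf w-\mathbf w_i$. It measures how much room for improvement the instance offers, and it satisfies $\Gamma_i\le4H\delta_i$. The agent does not need to know it.

**Theorem 1.** *For every MDP, library, $\eta$-accurate model and start state, the guarded GPI policy $\pi$ satisfies*

$$v^\pi_{\mathbf w}(s_0)\ge\max_iv^{\pi_i}_{\mathbf w}(s_0),\tag{2}$$

$$v^*_{\mathbf w}(s_0)-v^\pi_{\mathbf w}(s_0)\le\min_i\,50\,\mathcal E_i\log\Big(1+\frac{\Gamma_i}{\mathcal E_i}\Big)\le50\,H\delta\eta\log\Big(1+\frac4\eta\Big).\tag{3}$$

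> A solved task at distance $\delta$ multiplies the effect of model error by $\delta$, up to a logarithm. The improvement guarantee (2) contains no model-error term.

The proof uses much less than Definition 1. For each source, the model needs to be accurate only for the single reward $r_{\mathbf w-\mathbf w_i}$, and only on nine policies (from all states). None of these policies needs more memory than a counter up to $O(\log(2/\eta))$.

### 3.1 Minimax optimality

Fix $\gamma$, the source tasks and the target task. An *agent* receives these, the start state, the numbers $\eta$ and $\epsilon$, an $\eta$-accurate model, and estimates with $\|\hat{\boldsymbol\psi}^{\pi_i}(s,a)-\boldsymbol\psi^{\pi_i}(s,a)\|\le\epsilon$. It may use unlimited computation and output any policy. Let $R(\epsilon,\eta)$ be the least regret that an agent can guarantee over all finite MDPs and all such inputs.

**Theorem 2.** *Let $\gamma\ge1/2$, $2^{-H}\le\eta\le1$ and $\epsilon\ge0$. For every set of source tasks and every target task,*

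$$R(\epsilon,\eta)\asymp H\min\big\{\eta,\ \epsilon+\delta\,\eta\log(2/\eta)\big\}.$$

> Task distance multiplies with model error, but SF error does not. The two resources can beat the better single one by more than a constant exactly when $\epsilon\ll\min\{\delta,\eta\}$, $\eta\ll1$ and $\delta\log(2/\eta)\ll1$.

Now let the agent build its own library. After seeing the model, it chooses $n$ source tasks one at a time, possibly at random. It receives the exact SFs for each task before choosing the next. Let $R^{\max}_n(\eta)$ be the minimax expected regret for the worst unit task, and $R_n^{\rm avg}(\eta)$ that for a uniformly random unit task. In both cases the MDP, model and start state are worst-case.

**Theorem 3.** *Let $\gamma\ge1/2$, $2^{-H}\le\eta\le1$, $n\ge1$ and $\delta_n=n^{-1/(d-1)}$. Then*

$$R_n^{\max}(\eta)\asymp_dH\eta\min\Big\{1,\ \delta_n\log\frac2\eta\Big\},\qquad R_n^{\rm avg}(\eta)\asymp_dH\eta\min\Big\{1,\ \delta_n\log\Big(1+\frac{\delta_n}\eta\Big)\Big\}.$$

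*Both rates are attained with source tasks fixed in advance.*

Solving for $n$ gives the library size needed for regret $\lambda H$ when the model alone is insufficient ($\lambda\ll\eta$). Constants depend on $d$.

| Criterion | No model | $\eta$-accurate model |
|---|---|---|
| Worst task | $\lambda^{-(d-1)}$ | $\big(\tfrac\eta\lambda\log\tfrac2\eta\big)^{d-1}$ |
| Average task, $\eta\ge\sqrt\lambda$ | $\lambda^{-(d-1)/2}$ | $\lambda^{-(d-1)/2}$ |
| Average task, $\eta\le\sqrt\lambda$ | $\lambda^{-(d-1)/2}$ | $\big(\tfrac\eta\lambda\log(1+\tfrac\lambda{\eta^2})\big)^{d-1}$ |

### 3.2 Limited planning depth and approximate SFs

**Corollary 1.**

*(a) With exact SFs, suppose each plan must return to its library policy after $h$ steps, and the SFs supply the value from then on. Guarded GPI, run with $2\mathcal E_i$ in place of $\mathcal E_i$, satisfies (2) and has regret at most $H\delta\,(2\gamma^h+100\,\eta\log(1+4/\eta))$.*

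*(b) With SFs of error $\epsilon$, run Definition 2 on the nearest source only, using the costs and the greedy policy given by $\hat{\boldsymbol\psi}^{\pi_i}\cdot\mathbf w_i$. The regret is at most $4H\epsilon+50H\delta\eta\log(1+4/\eta)$.*

In (a), the plan, $g_i$ and $k_i$ come from backward induction on a lookahead tree of depth at most $h$, as in $h$-GPI. A depth of $\lceil H\ln(1/\eta)\rceil$ recovers the rate of Theorem 1.

## 4 Comparison with existing methods

Neither the choice of $h$ nor the planning step of Definition 2 is enough to obtain these rates.

**Proposition 1.** *Let $\gamma\ge1/2$ and let the SFs be exact.*

*(a) GPI has worst-case regret $\Omega(H\delta)$. For every $h\ge1$, $h$-GPI has worst-case regret at least $H\eta/2$, even when the target task is in the library.*

*(b) There is a three-state MDP with $\delta=\eta=1/H$ in which the unguarded plan $\hat\pi_1$ has regret at least $1/16$. In that setting, (3) is $O(H^{-1}\log H)$.*

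For example, when $\delta=\eta$, every choice of $h$ has worst-case regret $\Omega(H\eta)$, while guarded GPI has regret $O(H\eta^2\log(2/\eta))$.

## 5 Discussion and related work

**Model correction.** The closest earlier results are operator splitting value iteration (Rakhsha et al., 2022) and maximum-entropy model correction (Rakhsha et al., 2024). With known rewards, our unguarded plan is one operator-splitting step started at $v^*_{\mathbf w_i}$. Proposition 1 of the 2024 paper, applied with $v^*_{\mathbf w_i}$ as a basis function, gives regret at most $\frac{2x}{1-x}H\delta_i$, provided $x=\gamma H\sqrt{2\epsilon_{\rm KL}}<1$. The idea that model error can multiply a value approximation error is therefore theirs.

That bound has order $H^2\delta\sqrt{\epsilon_{\rm KL}}$ and requires $\epsilon_{\rm KL}\lesssim H^{-2}$. By (1), Theorem 1 gives order $H^{3/2}\delta\sqrt{\epsilon_{\rm KL}}$, up to the logarithm, without that restriction. It also applies when one-step errors are maximal. Their bound can exploit the span of several value functions, which ours does not. Our lower bounds concern Definition 1, and we do not claim that the logarithm is needed under one-step assumptions.

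**Residual planning.** Replacing a solved reward by its advantage function is potential-based shaping (Ng et al., 1999) and rests on the performance difference lemma (Kakade and Langford, 2002). Residual Q-learning (Li et al., 2023) uses the entropy-regularized version, and Residual-MPPI (Wang et al., 2024) plans with it in a learned model. Falling back on a baseline unless improvement is certified is standard in safe policy improvement (Petrik et al., 2016). Thakoor et al. (2022) use random switching times to enlarge the class of policies available to GPI. To our knowledge, the marking rule, its analysis and the matching lower bounds are new.

**Value-based measures of model error.** Definition 1 follows value-aware model learning (Farahmand et al., 2017) and proper value equivalence (Grimm et al., 2021), except that it includes policies with memory. In that language, Lemma 2 shows that approximate value equivalence still supports planning after arbitrary action costs are added, provided each state has a free action. Letcher et al. (2026) study the complementary case in which the stored values determine the dynamics.

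**Building libraries.** Alegre et al. (2022, 2025) construct libraries that support optimal transfer without a model. The exponent $(d-1)/2$ in our table is the classical one for approximating convex bodies (Dudley, 1974). Theorem 3 describes how an approximate model changes the required size.

## 6 Conclusions

We characterized zero-shot transfer from a library and an approximate model up to constants. The optimal regret contains the product of task distance and model error, with a necessary logarithm and no additional horizon factor. A plan guarded by a small random counter attains this product and keeps the GPI improvement guarantee.

**Limitations and future work.** Guarded GPI needs an upper bound on $\eta$, and its guarantees concern a policy with memory launched from a given state. Errors are measured uniformly over states. The constants are not optimized, and we have run no experiments. The hard instances use action sets that grow with $d$ and $n$. We do not know whether accuracy on stationary randomized policies alone would suffice for Theorem 1.

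# Appendix

## A Proofs of theoretical results

### A.1 Transferring a plan between two models

Consider two models $(p_1,r_1)$ and $(p_2,r_2)$ with scalar rewards. Suppose their value functions satisfy

$$|V_1^\pi(s)-V_2^\pi(s)|\le\mathcal E\quad\text{for all }\pi\text{ and }s.\tag{4}$$

Let $c(s,a)\ge0$ be any cost, and let $\pi_0$ be a deterministic stationary policy with $c(s,\pi_0(s))=0$ for all $s$. In model $j$, define the gain, cost and net gain of a policy by

$$G_j^\pi=V_j^\pi-V_j^{\pi_0},\qquad C_j^\pi(s)=\mathbb E_{j,\pi}\Big[\sum_t\gamma^tc(S_t,A_t)\,\Big|\,S_0=s\Big],\qquad N_j^\pi=G_j^\pi-C_j^\pi .$$

By (4), $|G_1^\pi-G_2^\pi|\le2\mathcal E$. We assume nothing about $C_1^\pi-C_2^\pi$.

For the rest of this subsection, fix a deterministic stationary policy $\pi$ that is optimal in model 1 for the reward $r_1-c$. Write $g=G_1^\pi$, $k=C_1^\pi$ and $c(s)=c(s,\pi(s))$. Since $N_1^\pi\ge N_1^{\pi_0}=0$,

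$$0\le c(s)\le k(s)\le g(s)\quad\text{for all }s.\tag{5}$$

The expectations $\mathbb E_j$ below refer to running $\pi$ in model $j$ from a common start state. Terms evaluated at an infinite time are zero.

The first lemma shows that the models nearly agree on any function bounded by the gain, at any stopping time.

**Lemma 1.** *Let $\tau$ be a stopping time, which may use private coins. If $0\le f\le g$, then*

$$\big|\mathbb E_1[\gamma^\tau f(S_\tau)]-\mathbb E_2[\gamma^\tau f(S_\tau)]\big|\le4\mathcal E .$$

*Proof.* Write $f=\alpha g$ with $\alpha(s)\in[0,1]$. Let $\pi'$ follow $\pi$, except that at time $\tau$ it switches permanently to $\pi_0$ with probability $\alpha(S_\tau)$. By the Markov property,

$$V_j^\pi-V_j^{\pi'}=\mathbb E_j\big[\gamma^\tau\alpha(S_\tau)G_j^\pi(S_\tau)\big].$$

By (4), the left sides for $j=1,2$ differ by at most $2\mathcal E$. For $j=1$, the right side equals $\mathbb E_1[\gamma^\tau f(S_\tau)]$. For $j=2$, it is within $2\mathcal E$ of $\mathbb E_2[\gamma^\tau f(S_\tau)]$, because $|G_2^\pi-g|\le2\mathcal E$. $\square$

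Fix an integer $J\ge1$ and put $K=\max\{k,2^{1-J}g\}$. By (5), $c\le K\le g$. Mark step $t$ with probability $c(S_t)/K(S_t)$, using fresh coins. Let $\bar\pi$ follow $\pi$ before the $2J$-th marked step and $\pi_0$ from that step on.

**Lemma 2.** *At every state,*

$$G_2^{\bar\pi}\ge g-2^{-J}k-2\mathcal E\qquad\text{and}\qquad C_2^{\bar\pi}\le k+16J\mathcal E .$$

*Proof.* Run $\pi$ forever and let $\tau$ be the first marked step. Define linear operators by

$$(A_jf)(s)=\mathbb E_j[\gamma^\tau f(S_\tau)\mid S_0=s],\qquad(B_jf)(s)=\mathbb E_j[\gamma^{\tau+1}f(S_{\tau+1})\mid S_0=s].$$

They preserve inequalities, and $B_j1\le1$. Given the history up to $S_t$ and the event $\tau\ge t$, the probability that $\tau=t$ is $c(S_t)/K(S_t)$. Therefore, in *both* models,

$$\mathbb E_j\Big[\sum_{t\le\tau}\gamma^tc(S_t)\Big]=\sum_t\gamma^t\,\mathbb E_j\big[\mathbf 1\{\tau=t\}K(S_t)\big]=A_jK.\tag{6}$$

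Splitting the total cost in model 1 after step $\tau$ gives

$$k=A_1K+B_1k.\tag{7}$$

*Cost.* Apply Lemma 1 to $(\tau,K)$ and to $(\tau+1,k)$. With (7), this gives

$$A_2K\le k-B_2k+8\mathcal E .$$

By (6) and the Markov property, the expected cost in model 2 up to and including the $2J$-th marked step is $\sum_{l=0}^{2J-1}B_2^lA_2K$. Since $\pi_0$ pays nothing,

$$C_2^{\bar\pi}\le\sum_{l=0}^{2J-1}B_2^l\,(k-B_2k+8\mathcal E)\le k-B_2^{2J}k+16J\mathcal E\le k+16J\mathcal E .$$

*Gain.* The Bellman equation for $k$ in model 1 gives $B_1k=A_1(k-c)\le A_1K$. With (7), we obtain $B_1k\le k/2$. Also $A_1g\le2^{J-1}A_1K\le2^{J-1}k$. Switching to $\pi_0$ at a state $s$ forfeits $g(s)$ in model 1, so

$$g-G_1^{\bar\pi}=B_1^{2J-1}A_1g\le2^{J-1}\,2^{-(2J-1)}k=2^{-J}k .$$

Finally, $G_2^{\bar\pi}\ge G_1^{\bar\pi}-2\mathcal E$. $\square$

### A.2 Upper bounds

We now apply Lemma 2 in both directions. Let $r_0$ be any reward in the true MDP. Let $\pi_0$ be a deterministic stationary optimal policy for it, and let $c=v^*_{r_0}-q^*_{r_0}$. Let $r$ be a change of reward, and suppose that $(p,r)$ and a model $(\hat p,\hat r)$ satisfy (4) with $\mathcal E>0$.

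We write $G,C,N$ without subscripts for the true MDP, and evaluate all quantities at $s_0$. Telescoping gives $v^\pi_{r_0}=v^*_{r_0}-C^\pi$ for every policy $\pi$. Hence

$$v^\pi_{r_0+r}-v^{\pi_0}_{r_0+r}=N^\pi .\tag{8}$$

The regret of $\pi_0$ on $r_0+r$ is thus $N^*=\max_\pi N^\pi$. Likewise, its regret on $r_0+2r$ is $\Gamma=\max_\pi(2G^\pi-C^\pi)$.

Let $g$ and $k$ be the gain and cost, inside the model, of the model's optimal plan. Put

$$\ell(x)=\lceil\log(2+x/\mathcal E)\rceil,\qquad J=\ell(k),\qquad b=\max\{0,\,g-k-19J\mathcal E\},$$

and let $\bar\pi$ be the guarded plan.

**Lemma 3.** *If $b>0$, then $N^{\bar\pi}\ge b$. In all cases, $N^*-b\le50\,\mathcal E\log(1+\Gamma/\mathcal E)$.*

*Proof.* Apply Lemma 2 with the approximate model as model 1. Since $2^{-J}k\le\mathcal E$,

$$G^{\bar\pi}\ge g-3\mathcal E,\qquad C^{\bar\pi}\le k+16J\mathcal E.\tag{9}$$

So $N^{\bar\pi}\ge g-k-19J\mathcal E$, which proves the first claim.

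Let $k^*$ be the true cost of a deterministic stationary policy that is optimal for $r-c$ in the true MDP. Apply Lemma 2 to this policy with the roles of the models exchanged and with parameter $\ell(k^*)$. It yields a policy whose net gain inside the approximate model is at least $N^*-19\ell(k^*)\mathcal E$. The model's optimal plan does at least as well, so $g-k\ge N^*-19\ell(k^*)\mathcal E$. Therefore

$$N^*-b\le19\big(J+\ell(k^*)\big)\mathcal E.\tag{10}$$

The truly optimal policy has $2G-C=2N^*+k^*$. Hence $k^*\le\Gamma$ and $N^*\le\Gamma/2$. Write $y=\Gamma/\mathcal E$ and $\Lambda=\log(1+y)$.

If $y\le511$, concavity gives $\Lambda\ge9y/511$. Then $N^*-b\le\mathcal Ey/2\le29\,\mathcal E\Lambda$.

Suppose $y>511$, so that $\Lambda>9$. By (9) and $g\ge k$,

$$\Gamma\ge2G^{\bar\pi}-C^{\bar\pi}\ge k-22J\mathcal E .$$

Thus $2^{J-1}<2+k/\mathcal E\le2+y+22J$. If $J\ge10$, then $22J\le2^{J-2}$, so $2^{J-2}<2+y$ and $J\le\Lambda+3$. If $J\le9$, the same bound holds because $\Lambda>9$. Also $\ell(k^*)\le\ell(\Gamma)\le\Lambda+2$. Now (10) gives

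$$N^*-b\le(38\Lambda+95)\mathcal E\le50\,\mathcal E\Lambda.\qquad\square$$

This proof invokes (4) for nine policies: $\pi_0$ and, in each direction, the optimal plan, its guarded version, and two policies from Lemma 1.

**Proof of Theorem 1.** Apply Lemma 3 to each source, with $r_0=r_{\mathbf w_i}$, $r=r_{\mathbf w-\mathbf w_i}$ and $\mathcal E=\mathcal E_i$. By (8), the selected policy has value at least $\max_i(v^{\pi_i}_{\mathbf w}(s_0)+b_i)$. This proves (2) and the first inequality in (3). For the second, $|r|\le\delta_i$ implies $G^\pi\le2H\delta_i$, so $\Gamma_i\le4H\delta_i$. $\square$

**Proof of Corollary 1.** (a) For source $i$, add to the state a clock that stops at $h$. Once it reaches $h$, allow only the action $\pi_i(s)$. This leaves $c_i$ unchanged and does not increase $\Gamma_i$.

As the model, use $\hat m$ before time $h$ and the true MDP from then on. The second part enters the computation only through the known values $\boldsymbol\psi^{\pi_i}(s)\cdot(\mathbf w-\mathbf w_i)$. Returns for $\mathbf w-\mathbf w_i$ in this model are within $\mathcal E_i$ of those in $\hat m$, and so within $2\mathcal E_i$ of the truth. Lemma 3 therefore applies with $\mathcal E=2\mathcal E_i$.

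Following an optimal policy for $h$ steps and then $\pi_i$ loses at most $\gamma^h\cdot2H\delta_i$. The restriction lowers the optimal value by at most this amount. Adding the two losses proves (a).

(b) Let $\hat q=\hat{\boldsymbol\psi}^{\pi_i}\cdot\mathbf w_i$ and define

$$r_0(s,a)=\hat q(s,a)-\gamma\sum_{s'}p(s'|s,a)\max_{a'}\hat q(s',a').$$

Then $\hat q$ is the exact optimal action-value function of $r_0$, and $|r_0-r_{\mathbf w_i}|\le2\epsilon$. Lemma 3 bounds the regret on $r_0+r_{\mathbf w-\mathbf w_i}$ by $50H\delta\eta\log(1+4/\eta)$. (If $\delta=0$, the greedy policy has zero regret on $r_0$.) Replacing this reward by $r_{\mathbf w}$ changes every value by at most $2H\epsilon$. $\square$

The next lemma shows that $\Gamma_i$ is of second order for a typical task.

**Lemma 4.** *Suppose every unit vector is within $\bar\delta$ of a source task. Let $\Gamma(\mathbf w)$ be $\Gamma_i$ for the source nearest to $\mathbf w$. For $\mathbf w$ uniform on the sphere, $\mathbb E\,\Gamma(\mathbf w)\le25(d+1)^2H\bar\delta^2$.*

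*Proof.* The function $f(\mathbf u)=v^*_{\mathbf u}(s_0)$ on $\mathbb R^d$ is convex and positively homogeneous. We have $\boldsymbol\psi^{\pi_i}(s_0)\cdot\mathbf u\le f(\mathbf u)$, with equality at $\mathbf w_i$. With $\mathbf x=\mathbf w-\mathbf w_i$, this gives

$$\Gamma(\mathbf w)\le f(\mathbf w_i+2\mathbf x)+f(\mathbf w_i-2\mathbf x)-2f(\mathbf w_i).$$

The right side is unchanged if we replace $f$ by $f_{\mathbf w}(\mathbf u)=f(\mathbf u)-\boldsymbol\psi^{\pi^*_{\mathbf w}}(s_0)\cdot\mathbf u$, which is convex and nonnegative. So $\Gamma(\mathbf w)$ is at most twice the maximum of $f_{\mathbf w}$ on the ball $B(\mathbf w,3\bar\delta)$.

Let $\varrho=3(d+1)\bar\delta$, and let $\mathbf U$ be uniform in the unit ball. For $\mathbf u\in B(\mathbf w,3\bar\delta)$, convexity bounds $f_{\mathbf w}(\mathbf u)$ by its average on $B(\mathbf u,3d\bar\delta)\subseteq B(\mathbf w,\varrho)$. The volume ratio of these balls is $(1+1/d)^d\le e$. Hence

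$$\Gamma(\mathbf w)\le2e\,\mathbb E_{\mathbf U}f_{\mathbf w}(\mathbf w+\varrho\mathbf U)=2e\big(\mathbb E_{\mathbf U}f(\mathbf w+\varrho\mathbf U)-f(\mathbf w)\big).$$

For uniform $\mathbf w$, the vector $\mathbf w+\varrho\mathbf U$ is rotation invariant. By homogeneity, $\mathbb Ef(\mathbf w+\varrho\mathbf U)=\mathbb E\|\mathbf w+\varrho\mathbf U\|\cdot\mathbb Ef(\mathbf w)$. Moreover $1\le\mathbb E\|\mathbf w+\varrho\mathbf U\|\le\sqrt{1+\varrho^2}\le1+\varrho^2/2$ and $f(\mathbf w)\le H$. Thus $\mathbb E\,\Gamma(\mathbf w)\le eH\varrho^2$, and $9e<25$. $\square$

### A.3 A hard instance

Assume $\gamma\ge1/2$ and $2^{-H}\le\eta\le1$. We build a *gadget* from a unit vector $\mathbf z$, a resolution $\theta\in(0,1]$ and a stake $\rho\in(0,1/2]$. Its stakes halve at each level, so the error that can be hidden in a transition probability doubles. Each level then contributes equally to the regret, which produces the logarithm. Set

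$$\xi=\min\Big\{\frac\eta{5\rho},\frac14\Big\},\qquad L=\lfloor\log(1/\xi)\rfloor-1\ge1,\qquad\kappa=\min\Big\{\frac\theta{32},\frac1L\Big\}.$$

**Exit vectors.** Choose a finite set $\mathcal N$ of unit vectors in $\mathbf z^\perp$ such that $\max_{\mathbf n\in\mathcal N}\mathbf n\cdot\mathbf v\ge\|\mathbf v\|/2$ for all $\mathbf v\in\mathbf z^\perp$. Let

$$\mathcal X=\{-\mathbf z\}\cup\{\tfrac12\mathbf n-\tfrac\theta8\mathbf z:\mathbf n\in\mathcal N\}.$$

Every $\mathbf e\in\mathcal X$ has $\|\mathbf e\|\le1$ and $\mathbf e\cdot\mathbf z\le-\theta/8$.

**Trees.** A tree of sign $\sigma\in\{-1,0,1\}$ has one state for each bit string $(x_1,\dots,x_j)$ with $0\le j\le L$. There are two kinds of action at depth $j$.

- *Exit with $\mathbf e\in\mathcal X$.* The episode ends with payoff vector $\big(\tfrac12-\rho\kappa\sum_{l<j}2^{-l}x_l\big)\mathbf z+\rho2^{-j}\mathbf e$.
- *Continue.* If $j<L$, a new bit is appended. Bit $l$ equals 1 with probability $\frac12(1+\sigma\xi2^l)$, independently of the others. If $j=L$, the episode ends with payoff $\big(\tfrac12-\rho\kappa\sum_{l\le L}2^{-l}x_l\big)\mathbf z$.

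We call $\rho\kappa2^{-l}x_l$ the *toll* of depth $l$. It is paid only if the agent continues from that depth.

**Gadgets.** A gadget of sign $\sigma=\pm1$ has a *fork* state whose two actions lead to trees of signs $\sigma$ and $-\sigma$. In the model, both trees have sign $0$. A *hub* state has one action leading to the fork of each gadget in the MDP.

All payoffs have norm at most 1. A payoff $\mathbf y$ at depth $j$ is implemented by moving to an absorbing state with features $\gamma^{L-j}\mathbf y$. All other features are zero. The SFs at a non-absorbing state $t$ steps from the hub are then $H\gamma^{L+3-t}$ times the expected payoff.

**Lemma 5.** *The gadget has the following properties.*

*(i) The model is $\eta$-accurate for either sign.*

*(ii) For a unit task $\mathbf u$ with $\|\mathbf u-\mathbf z\|\ge\theta$, the optimal policy and its SFs within the gadget do not depend on the sign, when ties are broken in a fixed order.*

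*(iii) For a unit task $\mathbf w$ with $\|\mathbf w-\mathbf z\|\le\theta/16$, entering the tree of sign $+1$ has regret at least $D=\frac12H\gamma^{L+3}\rho\kappa\xi L$, from the fork or from the hub. Moreover,*

$$D\gtrsim H\eta\min\{1,\ \theta\log(1+\rho/\eta)\}.\tag{11}$$

*Proof.* (i) It suffices to compare expected payoffs from a state in a tree, with the policy's coins fixed. Draw all remaining bits in advance. The payoff is then $\frac12\mathbf z$ plus a toll term and an exit term, both functions of the bits.

Changing bit $l$ affects only tolls at depths $l$ and beyond, so it changes the toll term by at most $2\rho\kappa2^{-l}$. The true and modeled laws of that bit are at total variation distance $\xi2^{l-1}$. Replacing these laws one at a time changes the expected toll term by at most $\rho\kappa\xi L\le\rho\xi$.

An exit at depth $j$ contributes a vector of norm at most $\rho2^{-j}$, and is determined by the bits up to $j$. The likelihood ratio of those bits is a product of factors $1\pm\xi2^l$ with distinct $l\le j$. Since $\sum_{l\le j}\xi2^l\le\xi2^{j+1}\le1$, this ratio is within $4\xi2^j$ of 1. Summing over the disjoint exit events, the expected exit term changes by at most $4\rho\xi$. The total change is at most $5\rho\xi\le\eta$.

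(ii) Let $M=\max_{\mathbf e\in\mathcal X}\mathbf e\cdot\mathbf u$, so that $M\ge-\mathbf u\cdot\mathbf z$. We claim that $M>0$. This is immediate if $\mathbf u\cdot\mathbf z<0$. Otherwise, the component of $\mathbf u$ in $\mathbf z^\perp$ has squared norm $1-(\mathbf u\cdot\mathbf z)^2\ge1-\mathbf u\cdot\mathbf z\ge\theta^2/2$. Then $M\ge\theta/(4\sqrt2)-\theta/8>0$.

At depth $j$, set aside the part of the payoff that is already determined. Exiting now adds $\rho2^{-j}M$. Every outcome after continuing adds at most $\rho2^{-j}(2\kappa+\frac12)M$, which is strictly less. So the optimal policy exits at once from every tree state, always with the same $\mathbf e$. Continuing once and then exiting pays no toll on the new bit. Hence the SFs of all actions are independent of the sign.

(iii) Every exit vector satisfies $\mathbf e\cdot\mathbf w\le-\theta/8+\theta/16\le-2\kappa$. The tolls from depth $j$ onward total at most $2\kappa\rho2^{-j}$, so never exiting is optimal. The optimal expected payoff of a tree of sign $\sigma$, under $\mathbf w$, is therefore

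$$(\mathbf w\cdot\mathbf z)\Big(\frac12-\frac{\rho\kappa}2\sum_{l=1}^L2^{-l}-\frac{\sigma\rho\kappa\xi L}2\Big).\tag{12}$$

Since $\mathbf w\cdot\mathbf z\ge1/2$, the two trees differ by at least $\rho\kappa\xi L/2$. This gives the regret $D$.

For (11), note that $1/\xi\le4/\eta$ implies $L\le H+1$. Also $\gamma\ge1/2$ implies $\gamma^H\ge1/4$, so $\gamma^{L+3}\ge1/64$. Next,

$$\rho\xi\ge\tfrac15\min\{\eta,\rho\},\qquad\kappa L=\min\{\theta L/32,\,1\},\qquad L\ge\tfrac13\log(1/\xi)\ge\tfrac13\log(2+\rho/\eta).$$

If $\eta\le\rho$, these give (11) directly. If $\eta>\rho$, they give $D\gtrsim H\rho\theta\gtrsim H\eta\theta\log(1+\rho/\eta)$. $\square$

### A.4 Minimax rates

**Proof of Theorem 2.** For the upper bound, use either planning in the model or Corollary 1(b), whichever has the smaller guarantee. For the lower bound we use two families of MDPs.

First, if $\delta>0$, take one gadget with $\mathbf z=\mathbf w$, $\theta=\min\{\delta,1\}$, $\rho=1/2$ and a uniformly random sign. Give the agent exact SFs and start it at the fork. By Lemma 5(ii), its input is independent of the sign, so it enters the worse tree with probability $1/2$. Since $\theta\ge\delta/2$, (11) gives

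$$R(\epsilon,\eta)\gtrsim H\min\{\eta,\ \delta\eta\log(2/\eta)\}.\tag{13}$$

Second, let $\zeta=\min\{\epsilon,\eta\}$. Take a deterministic chain of $\lceil H\rceil$ states followed by an absorbing state with zero features. Each chain state has two actions, with features $\zeta\mathbf w$ and $-\zeta\mathbf w$ assigned in an independent, uniformly random order. The model has the correct transitions and zero features, so it is $\eta$-accurate.

Break ties on the source tasks in favor of $\zeta\mathbf w$. In

$$\boldsymbol\psi^{\pi_i}(s_t,a)=\boldsymbol\phi(s_t,a)+\gamma\boldsymbol\psi^{\pi_i}(s_{t+1}),$$

the last term is then independent of the random orders. Give that term to the agent as its SF estimate, which has error $\zeta\le\epsilon$. The agent's expected return is zero, while the optimal return is at least $(1-1/e)H\zeta$. Hence

$$R(\epsilon,\eta)\gtrsim H\min\{\eta,\epsilon\}.\tag{14}$$

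Combine (13) and (14) using $\min\{\eta,x+y\}\le\min\{\eta,x\}+\min\{\eta,y\}$. $\square$

**Proof of Theorem 3.** *Upper bounds.* Planning alone has regret at most $2H\eta$. Otherwise, choose $n$ source tasks that cover the sphere with radius $\bar\delta\lesssim_d\delta_n$. Theorem 1 gives the worst-task bound. The function $x\log(1+\Gamma/x)$ is nondecreasing in $x$ and concave in $\Gamma$. So (3), Jensen's inequality and Lemma 4 bound the average regret by

$$50H\eta\bar\delta\,\log\big(1+25(d+1)^2\bar\delta/\eta\big)\lesssim_dH\eta\delta_n\log(1+\delta_n/\eta).$$

*Lower bounds.* Choose $\theta\asymp_d\delta_n$, with $\theta\le1$, so that the sphere contains a $3\theta$-separated set $Z$ of $2n$ points. Attach one gadget for each $\mathbf z\in Z$ to the hub, with independent uniform signs. The model is $\eta$-accurate and does not depend on the signs.

Each source task is at distance less than $\theta$ from at most one point of $Z$. Reveal the sign of that gadget to the agent. By Lemma 5(ii), the SFs for that task, including those at the hub, depend on no other sign. After $n$ adaptive choices, at least $n$ signs remain unrevealed. Conditionally on everything the agent has seen, they are still uniform.

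For the worst task, take $\rho=1/2$. Draw $\mathbf w$ uniformly from $Z$ and start at its fork. The expected regret is at least $D/4$, and (11) gives the first lower bound.

For the average task, take $\rho=\theta/8$ and start at the hub. Suppose $\|\mathbf w-\mathbf z\|\le\theta/16$ for some $\mathbf z\in Z$. Any payoff in another gadget $\mathbf z'$ has the form $\frac12\mathbf z'+\rho\mathbf v$, with $\|\mathbf v\|\le2$ and $\mathbf v\cdot\mathbf z'\le0$. With $t=\|\mathbf w-\mathbf z'\|\ge2\theta$, its inner product with $\mathbf w$ is at most

$$\frac12-\frac{t^2}4+2\rho t\le\frac12-\frac{t^2}8\le\frac12-\frac{\theta^2}2 .$$

By (12), even the worse tree of gadget $\mathbf z$ offers at least $\frac12-\frac{\theta^2}{1024}-\frac{\theta^2}{256}$, which is larger. So the agent loses at least $D$ unless it enters the better tree of gadget $\mathbf z$. If that gadget's sign is unrevealed, it does so with probability at most $1/2$.

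The $2n$ caps of radius $\theta/16$ are disjoint and have equal measure. Their total measure is $\asymp_dn\theta^{d-1}\asymp_d1$, and at least half of them belong to unrevealed gadgets. The average regret is therefore $\gtrsim_dD$, and (11) gives the second lower bound. $\square$

**Proof of Proposition 1.** (a) GPI ignores the model, and every MDP has an $\eta$-accurate model, namely itself. Its worst-case regret is therefore at least $R(0,1)\gtrsim H\delta$.

For $h\ge1$, take one state and two actions with features $0$ and $-\frac\eta2\mathbf w$. Let the model report $+\frac\eta2\mathbf w$ for the second action. This model is $\eta$-accurate. Both actions have the same successor, so $h$-GPI always chooses the second and loses $H\eta/2$.

(b) Let $d=2$ and $\|\mathbf w-\mathbf w_1\|=1/H$. Let $\mathbf u\perp\mathbf w_1$ be the unit vector with $\mathbf u\cdot\mathbf w>0$. Then $\mathbf u\cdot\mathbf w>1/(2H)$ and $\mathbf w\cdot\mathbf w_1\ge1/2$.

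The states are $s_0$, $s_1$ and an absorbing state with zero features. At $s_0$, the action *stop* has zero features and leads to the absorbing state. The action *try* has features $-\mathbf w_1/(8H)$ and stays at $s_0$. The only action at $s_1$ has features $\mathbf u/2$ and leads to the absorbing state. The model is correct, except that it sends *try* to $s_1$.

For every policy, the model's SF error is at most $1/8+1/2\le H\eta$. The cost of *try* is $1/(8H)$, and its net gain inside the model is at least $\frac\gamma2\mathbf u\cdot\mathbf w-\frac1{8H}>0$. So $\hat\pi_1$ chooses *try*. In the environment it tries forever and earns $-\mathbf w\cdot\mathbf w_1/8\le-1/16$, while stopping earns zero. $\square$
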